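# Local Policy Search in Partially Observable Environments: The Exponent of the Latent State Space Is 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for partially observable environments seek a Markovian policy whose return cannot be improved to first order. We determine how the number of episodes needed for this task grows with the number $X$ of latent states. With no observability, mixing, or coverage assumption, $\widetilde O(X^{5/3}/\epsilon^2)$ episodes suffice to find an $\epsilon$-stationary policy, up to polynomial factors in the horizon and in the numbers of actions and observations. No algorithm achieves a smaller exponent of $X$. The exponent thus lies strictly between the exponent one of fully observable environments and the exponent two obtained by counting transition probabilities. The upper bound uses a trust region in the latent space. The lower bound rests on a new result: a product of random rotations hides its output from almost cubically many noisy queries.

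## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent acts on incomplete measurements of a latent state. A common approach is to use Markovian policies, which act on the current observation, and to improve them by policy gradient (PG) or a related local method (Jaakkola et al., 1994; Baxter and Bartlett, 2001). Azizzadenesheli, Yue and Anandkumar (2018) developed surrogate objectives and trust regions for this setting. They measured convergence by the largest improvement that a surrogate still offers. Their analysis concerns exact expectations and leaves open how much experience convergence requires.

Global optimality is out of reach without further assumptions. It can take exponentially many episodes even with a constant number of latent states (Krishnamurthy et al., 2016; Jin et al., 2020). Stationarity is always attainable, and $\widetilde O(\epsilon^{-3})$ episodes suffice by variance reduction or coordinate ascent (Shen et al., 2019; Xu et al., 2020; Song et al., 2021). These bounds make no use of the latent state space.

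**In this work**, we show that the optimal dependence on its size is $X^{5/3}$. The upper bound holds in every finite POMDP and produces a deterministic local optimum. The lower bound holds for every learning algorithm, even one allowed to return a randomized saddle point.

**Background, problem setting, and contribution.** Table 1 places the result among earlier ones.

| Goal | Environment | Episodes |
|---|---|---|
| Global optimum | MDP with $X$ states | $\widetilde\Theta(X/\epsilon^2)$ (Azar et al., 2017; Domingues et al., 2021) |
| Global optimum | POMDP | Exponential in the horizon |
| Stationary policy | Arbitrary | $\widetilde O(1/\epsilon^3)$ |
| Stationary policy | POMDP with $X$ latent states | $X^{5/3\pm o(1)}/\epsilon^2$ (this paper) |

*Table 1: Rates for small $\epsilon$, omitting polynomial factors in the other parameters.*

*Local and global guarantees*: Revealing conditions on the observations make global learning tractable (Liu et al., 2022). Chen et al. (2023) prove a lower bound with a factor $X^{3/2}$ for that problem. Hardness of global optimization does not imply hardness of stationarity, because a flat region that hides the optimum consists of stationary policies. For stationarity, Paczolay et al. (2024) give lower bounds in a black-box oracle model, and note that they do not directly apply to observed trajectories. Dong et al. (2021) bound the cost of reaching a local maximum by the complexity of a model class. Here that class has order $X^2$ parameters.

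*Extrapolation and local ascent*: The exponent comes from a balance. A surrogate with error $m\epsilon$ on the latent directions seen so far costs about $X^3/(m\epsilon)^2$ episodes. Suppose that $m$ local steps, started at its maximizer, each gain order $\epsilon$. Then they have exposed a new latent direction, and this can happen only about $X$ times. The total cost is about $(X^3/m^2+Xm)/\epsilon^2$, which is smallest at $m=X^{2/3}$. Most of the paper shows that this balance cannot be improved.

*Earlier techniques*: Combining a coarse search with local ascent, and proving lower bounds with hidden paths, go back to Aldous (1983). Babichenko and Rubinstein (2020) proved hardness of mixed equilibria in potential games, where saddle points must also be excluded. Our surrogate adapts automaton learning (Angluin, 1987; Beimel et al., 2000), and especially the joint coefficient fitting and potential argument of Golowich et al. (2025). The lower bound is inspired by the use of Fourier growth against products of orthogonal matrices (Tal, 2020; Bansal and Sinha, 2021). Lem. A.2 is a variant of the growth bounds for noisy decision trees of Girish et al. (2021).

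**Summary of Contributions.**

$(i)$ We give an algorithm that finds an $\epsilon$-stationary policy from $\widetilde O(X^{5/3}/\epsilon^2)$ episodes, omitting the other parameters (Thm. 3.1).

$(ii)$ We prove that every exponent below $5/3$ is impossible, even with a single observation (Thm. 3.2).

$(iii)$ As the main tool for $(ii)$, we show that the output of a product of random rotations in dimension $d$ is hidden from nearly $d^3$ adaptive noisy queries (Lem. 5.1).

## 2 Preliminaries

An episodic POMDP has horizon $H\ge2$, with $X$ latent states, $Y$ observations, and $A$ actions at each step. At step $h$ the state $x_h$ emits $y_h$, and the agent chooses $a_h$. The reward $r_h\geq 0$ and the next state are drawn from a kernel depending on $(x_h,y_h,a_h)$. All kernels are unknown and may depend on $h$. For a discount factor $\gamma\in(0,1]$, we assume that $R=\sum_h\gamma^{h-1}r_h\le1$ almost surely under every policy. The learner knows $X,Y,A,H$. It sees observations and rewards, and may choose its actions by any adaptive randomized rule.

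A *decision rule* $u$ maps observations to distributions over actions. A *Markovian policy* $\pi=(\pi_1,\dots,\pi_H)$ is a sequence of decision rules, and $\eta(\pi)=\mathbb E_\pi R$. The *splice* $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards. Let $\mathcal U$ be the set of the $A^Y$ deterministic rules.

**Definition 2.1 (Stationarity).** A Markovian policy $\pi$ is *$\epsilon$-stationary* if
$$
\mathcal G(\pi):=\max_{h,\ u\in\mathcal U}\ \eta(\pi_{<h},u,\pi_{>h})-\eta(\pi)\le\epsilon .
$$

The return is affine in each rule. Hence, in the direct parameterization,
$$
\mathcal G(\pi)\le\max_{\pi'}\langle\nabla\eta(\pi),\pi'-\pi\rangle\le H\mathcal G(\pi).
$$
The middle quantity is the usual first-order criterion for PG, the analogue of the maximal policy advantage of Kakade and Langford (2002). For deterministic policies, $\mathcal G=0$ is the local optimality of van Zuijlen and Antunes (2025).

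The notation $\widetilde O$ hides powers of $\log(XH/\epsilon)$. Norms are Euclidean for vectors and operator norms for matrices.

## 3 Policy Gradient

### 3.1 Importance Weighting

Run $\pi$ with a uniformly random action at step $h$. Then $A\,u(a_h|y_h)R\in[0,A]$ is an unbiased estimate of $\eta(\pi_{<h},u,\pi_{>h})$, for every rule $u$ at once.

**Lemma 3.1 (Improvement Step).** *There is a routine that takes $\pi\in\mathcal U^H$ and uses $O(HA^2\epsilon^{-2}\log(2H|\mathcal U|/\delta'))$ episodes. With probability at least $1-\delta'$, it either correctly declares $\pi$ to be $\epsilon$-stationary, or returns $\pi'\in\mathcal U^H$ with $\eta(\pi')\ge\eta(\pi)+\epsilon/4$.*

Proof in Subsection A.1.

### 3.2 Convergence Guarantee and the Number of Latent States

**Theorem 3.1 (Upper Bound).** *For $\epsilon,\delta\in(0,1)$, there is an algorithm that, in every POMDP, returns a deterministic $\epsilon$-stationary policy with probability at least $1-\delta$, using*
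$$
\widetilde O\!\left(\frac{X^{5/3}H^{8/3}A^2\log(2|\mathcal U|/\delta)}{\epsilon^2}\right)
$$
*episodes.*

Proof in Subsection A.4.

**Theorem 3.2 (Lower Bound).** *For every $\zeta>0$ there is $c_0$ with the following property. Fix $c\ge c_0$, let $X$ be sufficiently large, and put $\epsilon=X^{-c}$. There is a family of undiscounted POMDPs with $X$ latent states, $Y=1$, and $A,H\le X^\zeta$, such that every learner using at most*
$$
X^{5/3-\zeta}/\epsilon^2
$$
*episodes fails, with probability greater than $1/2$, to return an $\epsilon$-stationary policy on some member of the family.*

Proof in Subsection A.9. Since $\log|\mathcal U|=Y\log A$ and $\zeta$ is arbitrary, the two theorems determine the exponent.

**Corollary 3.1 (Optimal Exponent).** *An $\epsilon$-stationary policy can be found in every POMDP, with probability at least $1/2$, from $X^\alpha\,\mathrm{poly}(Y,A,H,\log(X/\epsilon))/\epsilon^2$ episodes if and only if $\alpha\ge5/3$.*

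**Remark 3.1.** These results count episodes. The algorithm maximizes a surrogate over $\mathcal U^H$ and is not computationally efficient. We do not determine the optimal powers of $Y,A,H$, or the exact rate when $\epsilon>X^{-c_0}$.

## 4 Trust Region Policy Optimization in the Latent Space

### 4.1 Surrogate Function

The algorithm maintains a list of at most $K$ *anchor* policies $\pi^1,\pi^2,\dots$. Define the matrices
$$
V_h(i,j)=\eta(\pi^i\circ_h\pi^j),\qquad Q_h[u](i,j)=\eta(\pi^i_{<h},u,\pi^j_{>h}).
$$
When a pair of anchors first becomes available, we estimate $V_h(i,j)$ from $n_0$ episodes of the splice. Another $n_0$ episodes, with a uniform action at step $h$, estimate $Q_h[u](i,j)$ for all $u$.

**Lemma 4.1.** *Let $n_0=\lceil2A^2\rho^{-2}(5K+\log(4H|\mathcal U|/\delta))\rceil$. With probability at least $1-\delta/2$, even for adaptively chosen anchors, at all times and for all $h$ and $u\in\mathcal U$,*
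$$
\|\widehat V_h-V_h\|\le\rho,\qquad\|\widehat Q_h[u]-Q_h[u]\|\le\rho. \tag{1}
$$

Proof in Subsection A.2.

To evaluate $\pi$, we represent each of its prefixes by a signed combination of anchor prefixes. Set $c_0=e_1$, and let $c_1,\dots,c_{H-1}$ minimize
$$
\sum_{h=1}^{H-1}\left(\|\widehat Q_h[\pi_h]^\top c_{h-1}-\widehat V_h^\top c_h\|^2+\rho^2\|c_h\|^2\right). \tag{2}
$$
The surrogate is $L(\pi)=c_{H-1}^\top\widehat Q_H[\pi_H]e_1$.

### 4.2 Construction of the Trust Region

Put $r=X+1$. Let $\mathbf p_h(\pi)\in\mathbb R^r$ list the distribution of $x_{h+1}$, followed by the expected contribution of steps $1,\dots,h$ to $R$. Let $\mathbf v_h(\pi)\in\mathbb R^r$ list the expected contribution of the later steps from each state, followed by $1$. We use zero at states that no policy reaches. Both vectors have norm at most $\sqrt r$. Since the policies are Markovian,
$$
\eta(\pi\circ_h\pi')=\langle\mathbf p_h(\pi),\mathbf v_h(\pi')\rangle. \tag{3}
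$$
With $\lambda=\rho^2/(rKH)$, define
$$
\Lambda_h=\lambda I+\sum_i\mathbf p_h(\pi^i)\mathbf p_h(\pi^i)^\top,\qquad
\Gamma_h=\lambda I+\sum_i\mathbf v_h(\pi^i)\mathbf v_h(\pi^i)^\top,
$$
$$
\mathcal D(\pi)=\sum_{h=1}^{H-1}\left(\mathbf p_h(\pi)^\top\Lambda_h^{-1}\mathbf p_h(\pi)+\mathbf v_h(\pi)^\top\Gamma_h^{-1}\mathbf v_h(\pi)\right).
$$
The *latent trust region* is $\{\pi:\mathcal D(\pi)\le1\}$. It is used only in the analysis.

**Lemma 4.2 (Surrogate Accuracy).** *If (1) holds, $\pi\in\mathcal U^H$, and $\mathcal D(\pi)\le1$, then $|L(\pi)-\eta(\pi)|\le32\rho$.*

Proof in Subsection A.3.

### 4.3 Alternating Extrapolation and Local Ascent

Let $E=\lceil CrH\log(2rH/\epsilon)\rceil$ for a large absolute constant $C$, and let $K=2E+1$.

**Algorithm 1.** The input is an integer $1\le m\le4/\epsilon$. Set $\rho=m\epsilon/260$ and start with any one anchor in $\mathcal U^H$. Repeat for at most $E$ epochs:

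1. Collect the missing splice estimates, and choose $\pi\in\arg\max_{\mathcal U^H}L$.
2. Starting from $\pi$, apply the improvement routine $m$ times in succession. If it declares a policy stationary, return that policy.
3. Otherwise, add both $\pi$ and the final policy $\pi'$ to the anchors.

**Theorem 4.1 (Termination).** *If (1) holds and no call to the routine errs, Alg. 1 returns an $\epsilon$-stationary policy within $E$ epochs.*

Proof in Subsection A.4.

## 5 Optimality of the Exponent

A hard environment must store a long path whose parts can only be discovered in order. Storing each part in its own latent state allows only about $X$ parts. We store nearly $X^{5/3}$ of them in superposition. The stored parts then interfere with one another, and we must show that this interference does not reveal them.

### 5.1 Hiding a Vector from Noisy Queries

Fix $k\geq2$. Implicit constants may depend on it. Let $d$ be a large power of two, let $2\log_2d\le n=O(\log d)$, and put $p=kn$. Choose nonzero $\psi_1,\dots,\psi_d\in\mathbb F_2^n$ such that
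$$
Z(c):=\mathrm{diag}\big((-1)^{\langle\psi_i,c\rangle}\big)_{i\le d}\quad\text{satisfies}\quad|\mathrm{tr}\,Z(c)|\le2\sqrt{nd}\quad\text{for all }c\ne0. \tag{4}
$$
A random choice works, by Hoeffding's inequality.

A *key* consists of independent Haar orthogonal matrices $G_1,\dots,G_k$ and an independent uniform unit vector $\beta\in\mathbb R^d$. It maps a string $b\in\mathbb F_2^p$, with blocks $b[1],\dots,b[k]\in\mathbb F_2^n$, to the unit vector
$$
v(b)=G_1Z(b[1])\cdots G_kZ(b[k])\beta .
$$
Consider a set $\mathcal Q$ of $e^{O(p)}$ queries. Each use of $q\in\mathcal Q$ returns a fresh Bernoulli variable with mean
$$
\mu_q=\mu_q^0+\sum_e\theta_e\langle x_e,S_ev(b_e)\rangle,\qquad\sum_e|\theta_e|\le\alpha,\qquad|\mu_q^0-\tfrac12|+\alpha\le\tfrac14. \tag{5}
$$
The sum depends on $q$ and has $e^{O(p)}$ terms. Each $S_e$ is a fixed orthogonal matrix. Each $x_e$ is either a fixed unit vector or of the form $v(b'_e)$. We call the $b_e$ and $b'_e$ the *strings of $q$*.

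**Definition 5.1 (Capture).** A collection of strings *captures* $w$ if, for some $l$, the block $w[l]$ is the sum of the $l$-th blocks of between $1$ and $2k$ of them. A procedure *avoids* $w$ if, in every run, the strings of its answered queries together do not capture $w$.

**Lemma 5.1 (Hiding).** *Suppose an adaptive procedure makes at most $N$ queries, avoids a fixed string $w$, and then accepts or rejects. Let $P=\max\{N\alpha^2,d^2\}$. For every unit vector $z$,*
$$
\big|\mathbb P(\mathrm{accept}\mid v(w)=z)-\mathbb P(\mathrm{accept})\big|=O\big(p^kd^{7/2}(P/d^3)^{k/2}\big).
$$

Proof in Subsection A.5. The bound is pointwise, so the procedure may know both $w$ and $z$. This is needed because $z$ will itself be stored in the environment.

### 5.2 Construction of the Environment

Fix an integer $t\ge3$ and let $B$ be a large power of two. Set
$$
D=5t,\qquad\ell_0=3t+1,\qquad d=B^{\ell_0},\qquad k=12\ell_0,\qquad n=\lceil C_1\log B\rceil,\qquad p=kn,
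$$
where $C_1$ is a large constant. Asymptotic notation now refers to $B\to\infty$.

*Nodes and passwords.* A node at level $1\le\ell\le D$ is a sequence $\nu=(i_1,\dots,i_\ell)$ with $1\le i_\ell\le B-1$ and all earlier digits in $\{1,\dots,B-2\}$. The root is the empty sequence. A node is a leaf if $\ell=D$ or $i_\ell=B-1$.

List the nodes in depth-first lexicographic order as $\nu_0,\dots,\nu_M$. Then $\nu_0$ is the root, $\nu_M=(B-1)$, and $M=\Theta(B^D)$. The successor $\nu^+$ of a node is its first child, its next sibling, or its parent's next sibling. Each non-root node has an independent uniform *password* $w_\nu\in\mathbb F_2^p$. Write $w(s)$ for bit $s$ of $w$, and set
$$
\sigma_\nu^0=1,\qquad\sigma_\nu^s=(-1)^{w_{\nu^+}(s)}\quad(1\le s\le p).
$$

*Password tests.* For the root, let $\chi_\nu^s\equiv\sigma_\nu^s$. For a *shallow* node, with $1\le\ell\le\ell_0$, let $\chi_\nu^s(b)=\sigma_\nu^s\mathbf 1\{b=w_\nu\}$.

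The remaining nodes are *deep*. Draw independent keys $v^0,\dots,v^p$ and independent Haar matrices $S_\ell(i)$. Put $S_\nu=S_{\ell_0+1}(i_{\ell_0+1})\cdots S_\ell(i_\ell)$. Write $\nu'\sim\nu$ if the two nodes share their level and their first $\ell_0$ digits. For deep $\nu$, define
$$
\chi_\nu^s(b)=\Big\langle\sum_{\nu'\sim\nu}\sigma_{\nu'}^sS_{\nu'}v^s(w_{\nu'}),\ S_\nu v^s(b)\Big\rangle. \tag{6}
$$
We call the vectors $v^s(w_{\nu'})$ in this formula the *stored vectors*.

*Actions and rewards.* There is one observation and there are $B$ actions. The first $D$ actions are digits $i_1,\dots,i_D\in\{0,\dots,B-1\}$. The parities of the later actions fill *registers* $b_{\ell,i}\in\mathbb F_2^p$, for $1\le\ell\le D$ and $1\le i<B$. The register of a node is $b_\nu=b_{\ell,i_\ell}$. A node is *active* if it is a prefix of the digit sequence. With $W_\ell=(p^4B)^{D-\ell+1}$, define
$$
f=\underbrace{\sum_{\text{active }\nu\ne\nu_0}W_\ell\,i_\ell\big(2\chi_\nu^0(b_\nu)-1\big)}_{\text{tests}}+\underbrace{\sum_{\text{active }\nu\ne\nu_M}\ \sum_{s=1}^p\chi_\nu^s(b_\nu)(-1)^{b_{\nu^+}(s)}}_{\text{hints}}, \tag{7}
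$$
where $\ell$ is the level of $\nu$. Given the digits, this formula *reads* at most $2D+1$ registers. A test rewards a large digit only if its password is supplied. A hint weakly points from one password to the next.

### 5.3 Properties of the Environment

**Lemma 5.2 (Realization).** *There is $c_1=c_1(t)$ such that, for $0<\kappa\le B^{-c_1}$, some POMDP with $O(pB^2d)$ latent states and horizon $O(Bp)$ pays a single terminal Bernoulli reward whose mean, given the actions, is $\frac12+\kappa f$.*

**Lemma 5.3 (Small Interference).** *With probability $1-o(1)$, for all deep $\nu$ and all $s,b$,*
$$
\big|\chi_\nu^s(b)-\sigma_\nu^s\mathbf 1\{b=w_\nu\}\big|\le B^{-2}. \tag{8}
$$

**Lemma 5.4 (Stationary Policies Reveal the Last Password).** *If (8) holds, every $\kappa B^{-2}$-stationary policy writes $w_{\nu_M}$ in the register $b_{\nu_M}$ with probability $1-o(1)$.*

Proofs in Subsections A.6–A.8. Lem. 5.1 then forces the learner to follow the hints, at a cost of about $1/\kappa^2$ episodes for each of the $M\approx d^{5/3}$ passwords.

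## 6 Conclusion

Finding a stationary Markovian policy in a POMDP has exponent $5/3$ in the number of latent states. Both ingredients of the algorithm are reflected in the hard environment. Local ascent must follow a hidden path, and extrapolation along that path needs nearly cubic statistical precision. It remains open whether a polynomial-time algorithm attains the same exponent, and what the exact rate is at intermediate accuracies.

## A Appendix

### A.1 Proof of Lem. 3.1

By Hoeffding's inequality, the stated number of episodes estimates every $\eta(\pi_{<h},u,\pi_{>h})$ within $\epsilon/8$, including those with $u=\pi_h$. If some estimated gain exceeds $\epsilon/2$, make that change. Its true gain is at least $\epsilon/4$. Otherwise all true gains are at most $3\epsilon/4$. ∎

### A.2 Proof of Lem. 4.1

Fix one of the at most $2H|\mathcal U|$ error matrices at the end of the run. Pad it with zeros to a $K\times K$ matrix $\Delta$. For fixed unit vectors $a,b$, the quantity $a^\top\Delta b$ is a sum of martingale differences, taken in the order of sampling. Each of the $n_0$ samples of entry $(i,j)$ contributes a difference with range at most $A|a_ib_j|/n_0$. Azuma–Hoeffding gives
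$$
\mathbb P(a^\top\Delta b>\rho/2)\le e^{-n_0\rho^2/(2A^2)}.
$$
The sphere has a $1/4$-net of size $9^K$, and $\|\Delta\|$ is at most twice the maximum of $a^\top\Delta b$ over pairs from the net. A union bound proves (1) at the end of the run. Earlier error matrices are submatrices of the final ones. ∎

### A.3 Proof of Lem. 4.2

Let $P_h$ have columns $\mathbf p_h(\pi^i)$, and set $\alpha_h=P_h^\top\Lambda_h^{-1}\mathbf p_h(\pi)$. Then
$$
\|\alpha_h\|^2+\lambda^{-1}\|\mathbf p_h(\pi)-P_h\alpha_h\|^2=\mathbf p_h(\pi)^\top\Lambda_h^{-1}\mathbf p_h(\pi).
$$
Define $\beta_h$ in the same way from the vectors $\mathbf v_h$. Since $\mathcal D(\pi)\le1$, both $\sum_{h=1}^{H-1}\|\alpha_h\|^2$ and $\sum_{h=1}^{H-1}\|\beta_h\|^2$ are at most one. Put $\omega=\sqrt{r\lambda}=\rho/\sqrt{KH}$. By (3), for every Markovian $\pi'$,
$$
\Big|\eta(\pi\circ_h\pi')-\sum_i\alpha_h(i)\eta(\pi^i\circ_h\pi')\Big|\le\omega,\qquad
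\Big|\eta(\pi'\circ_h\pi)-\sum_j\beta_h(j)\eta(\pi'\circ_h\pi^j)\Big|\le\omega. \tag{9}
$$

Write $Q_h=Q_h[\pi_h]$ and $\alpha_0=e_1$. The $j$-th entries of $Q_h^\top\alpha_{h-1}$ and $V_h^\top\alpha_h$ are both within $\omega$ of $\eta(\pi\circ_h\pi^j)$. By (1), the residuals in (2) at $c=\alpha$ have joint norm at most $(2+\sqrt2+1)\rho$. The minimum of (2) is therefore at most $25\rho^2$. Thus the minimizer and its residuals $\varepsilon_h$ satisfy
$$
\sum_{h\ge1}\|\varepsilon_h\|^2\le25\rho^2,\qquad\sum_{h\ge1}\|c_h\|^2\le25.
$$

Let $g_h(i)=\eta(\pi^i\circ_h\pi)$. By (9), all entries of $g_{h-1}-Q_h\beta_h$ and $g_h-V_h\beta_h$ have absolute value at most $\omega$. Hence
$$
|c_{h-1}^\top g_{h-1}-c_h^\top g_h|\le\|\varepsilon_h\|\|\beta_h\|+\big(\omega\sqrt K+\rho\|\beta_h\|\big)\big(\|c_{h-1}\|+\|c_h\|\big).
$$
By Cauchy–Schwarz, the sum over $1\le h<H$ is at most $5\rho+11\rho+11\rho$. Finally, $c_0^\top g_0=\eta(\pi)$. Also $g_{H-1}=Q_He_1$, so $|c_{H-1}^\top g_{H-1}-L(\pi)|\le5\rho$. ∎

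### A.4 Proofs of Thms. 4.1 and 3.1

In an epoch that does not terminate, $\eta(\pi')-\eta(\pi)\ge m\epsilon/4=65\rho$, whereas $L(\pi')\le L(\pi)$. By Lem. 4.2, one of these two policies has $\mathcal D>1$. Consider the potential
$$
\prod_{h=1}^{H-1}\det(\Lambda_h/\lambda)\det(\Gamma_h/\lambda).
$$
By the matrix determinant lemma, adding that policy multiplies the potential by at least $1+\mathcal D>2$. Adding the other policy cannot decrease it. The potential is at least one, and the trace bound shows that it is at most $(1+K/\lambda)^{2rH}$. So $E$ epochs without termination would give
$$
E\le2rH\log_2\big(1+260^2rHK^2/\epsilon^2\big),
$$
which is false for large $C$. This proves Thm. 4.1.

Take $m=\lceil K^{2/3}\rceil$ and $\delta'=\delta/(2Em)$. If $m\le4/\epsilon$, Alg. 1 makes at most $Em$ calls and samples at most $2HK^2n_0$ splices. Its episode count is
$$
\widetilde O\!\left(\frac{HA^2\log(2|\mathcal U|/\delta)}{\epsilon^2}\Big(Km+\frac{K^3}{m^2}\Big)\right).
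$$
If $m>4/\epsilon$, simply iterate the routine. It stops within $m$ calls, because returns lie in $[0,1]$. Since $K=\widetilde O(XH)$, Thm. 3.1 follows. ∎

### A.5 Proof of Lem. 5.1

We need three auxiliary lemmas. Let $J_{ij}=z_i\partial_j-z_j\partial_i$ be the infinitesimal rotations of the unit sphere in $\mathbb R^d$. Treat $J$ as a matrix of operators, so that $(J^k)_{ij}=\sum J_{ii_1}J_{i_1i_2}\cdots J_{i_{k-1}j}$.

**Lemma A.1.** *Let $\varphi$ be smooth on the sphere, and suppose that $|(J^k)_{ij}\varphi|\le\Delta$ everywhere, for all $i,j$. Then $\varphi$ is everywhere within $2d^2(d-1)^{1-k}\Delta$ of its mean.*

*Proof.* Integrals are over the uniform probability measure on the sphere. For $\|y\|<1$, define
$$
g_y(z)=\frac{z-y}{\|z-y\|^d},\qquad\Psi(y)=\int\varphi(z)g_y(z),\qquad\mathcal N=y\cdot\nabla_y+d-1.
$$
As a field in $z$, $g_y$ has zero divergence and a symmetric Jacobian. Hence $Jg_y=-(z\cdot\nabla_z)g_y$. This equals $\mathcal Ng_y$, by joint homogeneity of degree $1-d$ in $(y,z)$. Since $J$ and $\mathcal N$ commute, $J^kg_y=\mathcal N^kg_y$.

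The adjoint of $J_{ij}$ is $J_{ji}$. Integration by parts therefore gives
$$
(\mathcal N^k\Psi)_i=\sum_j\int\big((J^k)_{ji}\varphi\big)(g_y)_j .
$$
The Newton and Poisson formulas give $\int\|z-y\|^{2-d}=1$ and $\int\|z-y\|^{-d}=(1-\|y\|^2)^{-1}$. By Cauchy–Schwarz,
$$
\|\mathcal N^k\Psi(y)\|\le d\Delta(1-\|y\|^2)^{-1/2}.
$$
Every smooth $\Theta$ on the ball satisfies $\Theta(y)=\int_0^1s^{d-2}(\mathcal N\Theta)(sy)\,ds$. One application gives $\|\mathcal N^{k-1}\Psi\|\le2d\Delta$. A further $k-1$ applications give $\|\Psi\|\le2d(d-1)^{1-k}\Delta$.

Let $F(y)=\int\varphi(z)\|z-y\|^{2-d}$. Then $F(0)$ is the mean of $\varphi$, and $\nabla F=(d-2)\Psi$. Since $1-\|y\|^2=\|z-y\|^2+2y\cdot(z-y)$, the Poisson extension of $\varphi$ is $F(y)+2y\cdot\Psi(y)$. This differs from $F(0)$ by at most $d\sup\|\Psi\|$. Let $y$ tend to the sphere. ∎

**Lemma A.2.** *Let $q_1,\dots,q_N\in\mathcal Q$ be chosen adaptively. Let $|\xi_\tau|\le4$, with $\xi_\tau$ of mean zero given the past and $q_\tau$. For fixed $s$ and a deterministic kernel $\mathcal K:\mathcal Q^s\to\mathbb R$,*
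$$
\mathbb E\Big|\sum_{\tau_1,\dots,\tau_s\text{ distinct}}\mathcal K(q_{\tau_1},\dots,q_{\tau_s})\,\xi_{\tau_1}\cdots\xi_{\tau_s}\Big|=O\big((pN)^{s/2}\|\mathcal K\|_\infty\big).
$$

*Proof.* At a cost of $s!$, it suffices to treat increasing times. Put $a=2+\log|\mathcal Q|$. For $a\ge2$, martingale differences satisfy $\|\sum_\tau\Delta_\tau\|_{L^a}^2\le(a-1)\sum_\tau\|\Delta_\tau\|_{L^a}^2$ (Rio, 2009).

Grouping by the last time writes the sum as $\sum_\tau\xi_\tau F_{\tau-1}(q_\tau)$. For each fixed $q$, $F_{\tau-1}(q)$ is a sum of the same form with $s-1$ indices. Moreover,
$$
\|F_{\tau-1}(q_\tau)\|_{L^a}\le|\mathcal Q|^{1/a}\max_q\|F_{\tau-1}(q)\|_{L^a}.
$$
Induction bounds the $L^a$ norm by $(4e\sqrt{aN})^s\|\mathcal K\|_\infty$. ∎

Let $O_1,\dots,O_k$ be independent Haar orthogonal matrices, and put $U_l(c)=O_lZ(c)O_l^\top$. A *word* is a product of $O(1)$ factors, each a fixed orthogonal matrix or some $U_l(c)$. Call it *odd* if, for some $l$, it has an odd number of factors $U_l(\cdot)$, and no odd subcollection of their arguments sums to zero.

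**Lemma A.3.** *Let $\mathcal W$ be an odd word and let $x,y$ be fixed unit vectors. Each of $|x^\top\mathcal Wy|$ and $d^{-1}|\mathrm{tr}\,\mathcal W|$ is $O((\sqrt n+u)/\sqrt d)$ with probability at least $1-2e^{-u^2}$.*

*Proof.* Multiplying $O_l$ on the right by a diagonal sign matrix leaves $U_l$ unchanged, so we may take $O_l\in SO(d)$ for concentration. A function on $SO(d)^k$ that is $\Lambda$-Lipschitz in the Hilbert–Schmidt product metric exceeds its mean by $u$ with probability at most $e^{-(d-2)u^2/(24\Lambda^2)}$ (Meckes, 2019, Thm. 5.17). Both $x^\top\mathcal Wy$ and $d^{-1}\mathrm{tr}\,\mathcal W$ are $O(1)$-Lipschitz. It remains to prove $|\mathbb E\,x^\top\mathcal Wy|=O(\sqrt{n/d})$. The bound for the trace then follows by averaging diagonal entries.

Let $l$ witness oddness, with arguments $c^1,\dots,c^s$, and condition on the other matrices. Give coordinate $i$ the label $(\langle\psi_i,c^j\rangle)_{j\le s}$. These labels lie in the image $I$ of the linear map $\psi\mapsto(\langle\psi,c^j\rangle)_j$. All linear relations among the $c^j$ have even size, so $I$ contains the all-ones vector. By (4) and Fourier inversion, each label in $I$ occurs $d/|I|\pm2\sqrt{nd}$ times.

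Relabel a set $T$ of $O(\sqrt{nd})$ coordinates so that all labels occur equally often. This changes $Z(c^j)$ to a diagonal sign matrix $\widetilde Z_j$, and $\mathcal W$ to $\widetilde{\mathcal W}$. Some permutation matrix $\Pi$ adds the all-ones vector to every new label. The substitution $O_l\mapsto O_l\Pi$ negates $\widetilde{\mathcal W}$. Hence $\mathbb E\widetilde{\mathcal W}=0$.

Now replace the factors one at a time, from left to right. Each resulting difference has the form $\xi^\top(Z(c^j)-\widetilde Z_j)\xi'$. Here $\xi$ is $O_l^\top$ times a unit vector built from modified factors, and $\xi'$ is $O_l^\top$ times a unit vector built from unmodified factors. By Haar invariance, the law of $\xi$ is invariant under permutations preserving the new labels. The law of $\xi'$ is invariant under permutations preserving the old labels. All label classes have size $\Omega(d)$, so $\mathbb E\xi_i^2$ and $\mathbb E\xi_i'^2$ are $O(1/d)$. By Cauchy–Schwarz, each difference has expected absolute value $O(|T|/d)$. ∎

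*Proof of Lem. 5.1.*

**Step 1: conditioning.** Set $O_l=G_1Z(w[1])\cdots G_lZ(w[l])$. These matrices are independent and Haar, and they are independent of the uniform vector $v(w)=O_k\beta$. Given $v(w)=z$,
$$
v(b)=U_1\cdots U_kz,\qquad U_l=U_l(b[l]+w[l]). \tag{10}
$$
Let $\varphi(z)$ be the acceptance probability under (10). It is a polynomial in $z$, and its mean is $\mathbb P(\mathrm{accept})$.

**Step 2: spreading a rotation over the layers.** For fixed rotations $R_1,\dots,R_k$, replace (10) by
$$
R_1U_1R_2U_2\cdots R_kU_kz. \tag{11}
$$
This is (10) with $O_l$ replaced by $R_1\cdots R_lO_l$ and $z$ replaced by $R_1\cdots R_kz$. So the acceptance probability under (11) is $\varphi(R_1\cdots R_kz)$.

Fix indices $i_0,i_k$, and take
$$
R_l=\exp\big(u_l(e_{i_{l-1}}e_{i_l}^\top-e_{i_l}e_{i_{l-1}}^\top)\big).
$$
Differentiate once in each $u_l$ at zero, and sum over $i_1,\dots,i_{k-1}$. The result is $(J^k)_{i_ki_0}\varphi(z)$.

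We can compute the same derivative from the transcript likelihood, with the $O_l$ fixed. Pad runs to length $N$ using queries of constant mean. Each answer contributes a factor that is affine in its mean $\mu$. Its score $\xi_\tau$ is $1/\mu$ for answer one and $-1/(1-\mu)$ for answer zero. This score is centered and bounded by $4$.

By the product rule, the derivative is a sum over partitions $\{I_1,\dots,I_s\}$ of $\{1,\dots,k\}$. Each term is the expectation of the acceptance indicator times the sum in Lem. A.2, with kernel
$$
\mathcal K(q_1,\dots,q_s)=\sum_{i_1,\dots,i_{k-1}}\ \prod_{j=1}^s\partial_{I_j}\mu_{q_j}.
$$
Here $\partial_I$ differentiates in the variables $u_l$, $l\in I$, at zero. We set $\mathcal K=0$ on tuples whose strings capture $w$, since such tuples never occur in a run.

**Step 3: bounding the kernel.** Expand $\mathcal K$ by making three choices:

- one summand of (5) for each of the $s$ queries;
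- for each derivative, the copy of (11) on which it acts;
- for each derivative, one of the two rank-one terms in its generator.

The absolute coefficients sum to at most $4^k\alpha^s$.

View each chosen summand as a path on the sites $1,\dots,k+1$. A factor $U_l$ steps between sites $l$ and $l+1$. The matrices $S_e$ and the fixed vectors $x_e$ sit at site $1$, and $z$ sits at site $k+1$. Derivative $l$ cuts one path at site $l$, leaving ends labelled $i_{l-1}$ and $i_l$. Summing over $i_l$ joins the two ends with that label. We count this *link* as a step between sites $l$ and $l+1$ that carries the identity matrix.

After all $k-1$ links are made, there are $s+1$ open paths and some cycles. An open path contributes a factor $x^\top\mathcal Wy$, and a cycle contributes $\mathrm{tr}\,\mathcal W$. At most two open paths end at $e_{i_0}$ or $e_{i_k}$, and we bound their factors by one. Every other component contains a link, because each original path was cut. Its word is odd, for the following reasons.

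- If it is a cycle, or has both ends at the same site, it crosses between $l$ and $l+1$ an even number of times. Choose $l$ so that it contains link $l$. It then has an odd number of factors $U_l$.
- Otherwise it joins site $1$ to site $k+1$. There is no link $k$, so it has an odd number of factors $U_k$.

In both cases there are at most $2k$ such factors. If an odd subcollection of their arguments $b[l]+w[l]$ summed to zero, the tuple would capture $w$.

Let $\Xi$ be the maximum of $1$ and of all the quantities $\sqrt d\,|x^\top\mathcal Wy|$ and $|\mathrm{tr}\,\mathcal W|/\sqrt d$ arising from these odd words. There are $e^{O(p)}$ of them, so Lem. A.3 gives $\mathbb E\,\Xi^k=O(p^{k/2})$. At least $s-1$ open paths have odd words and contain links. Thus there are at most $k-s$ cycles, and
$$
\|\mathcal K\|_\infty\le4^k\alpha^s\,\Xi^k\,d^{-(s-1)/2}d^{(k-s)/2}.
$$

**Step 4: conclusion.** Apply Lem. A.2 for fixed $O_1,\dots,O_k$, and then average. Since $P\ge d^2$,
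$$
|(J^k)_{i_ki_0}\varphi(z)|=O\Big(p^kd^{(k+1)/2}\max_{s\le k}(\sqrt P/d)^s\Big)=O\big(p^k\sqrt d\,(P/d)^{k/2}\big).
$$
This holds uniformly in $z,i_0,i_k$. Lem. A.1 completes the proof. ∎

### A.6 Proof of Lem. 5.2

Split (7) into $O(pB^2)$ summands, according to the level, the last two digits, and the type of term. The types are the constant part of a test, its $\chi^0$ part, and each hint bit. Every summand then reads fixed register positions.

Each summand is a sum of path weights in a layered graph with at most $d$ vertices per layer, whose edge weights depend on the current action. A path is dropped when a digit fails its required condition. The constant terms and the root hints need one vertex per layer. For a shallow node, the graph remembers the digits and checks the password bit by bit.

For a deep node, the graph remembers the first $\ell_0$ digits. It then passes to $d$ coordinate vertices, weighted by the left vector in (6). As it reads the remaining digits it applies the matrices $S_\ell(i_\ell)$. As it reads the register it applies $G_1,Z(b[1]),\dots,G_k,Z(b[k])$, and finally $\beta$. Each $Z(b[l])$ is a product of diagonal sign matrices, one per bit. A target bit in a hint only changes the sign.

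Thus only $O(1)$ layers have absolute row sums greater than one, and those sums are $B^{O(1)}$. These exponents depend only on $t$. Divide each such layer by its largest absolute row sum over all actions. Let $\Lambda=B^{O(1)}$ be the product of the divisors.

The POMDP selects one of the $F=O(pB^2)$ summands uniformly. It follows an edge with probability equal to the edge's normalized absolute weight, and records the product of signs. With the remaining probability it enters a neutral absorbing state. The final sign $\varsigma\in\{-1,0,1\}$ has mean equal to the summand divided by $\Lambda$. Pay a Bernoulli reward with mean $\frac12+\kappa F\Lambda\varsigma$. This is valid for large $c_1$. ∎

### A.7 Proof of Lem. 5.3

For distinct $\nu'\sim\nu$, some independent Haar factor occurs exactly once in $S_{\nu'}^\top S_\nu$, so this matrix is Haar. For $b\ne b'$, formula (10) with $w=b'$ expresses $\langle v^s(b'),v^s(b)\rangle$ through an odd word. Concentration on the sphere, Lem. A.3, and a union bound give, with probability $1-o(1)$,
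$$
|\langle S_{\nu'}v^s(b'),S_\nu v^s(b)\rangle|=O(\sqrt{p/d})\qquad\text{whenever }\nu'\sim\nu,\ (\nu',b')\ne(\nu,b).
$$
Fix keys and matrices with this property. The term $\nu'=\nu$ in (6) is within $O(\sqrt{p/d})$ of the ideal test.

Since all $\psi_i$ are nonzero, $v^s(w)$ has mean zero for uniform $w$. Reveal the passwords in reverse order, so that $\sigma^s_{\nu'}$ is known before $w_{\nu'}$. The other terms of (6) are then martingale differences, and there are at most $B^{2t-1}$ of them. Azuma's inequality and a union bound over $(\nu,s,b)$ bound their sum by
$$
O\big(p\sqrt{B^{2t-1}/d}\big)=O\big(pB^{-(t+2)/2}\big)=o(B^{-2}).\qquad∎
$$

### A.8 Proof of Lem. 5.4

With one observation, a Markovian policy chooses all digits and bits independently. By assumption, fixing any one of them increases $\mathbb Ef$ by at most $B^{-2}$. Under (8), the hints total $O(p)$, and the level-$\ell$ test has absolute value at most $2BW_\ell$.

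**Step 1: the digits concentrate on one path.** Suppose $\nu^*=(i_1^*,\dots,i_{\ell-1}^*)$ is not a leaf, and
$$
\mathbb P(i_j\ne i_j^*)\le p^3/W_j\qquad(j<\ell). \tag{12}
$$
This holds vacuously at the root. The event that $\nu^*$ is inactive contributes $O(p^3BW_\ell/W_{\ell-1})=O(1/p)$ to the level-$\ell$ test. Define
$$
q_i=\mathbb P(i_\ell=i),\qquad g_i=\mathbb P(b_{\ell,i}=w_{(\nu^*,i)}),\qquad F_i=i(2g_i-1),\qquad F_0=0.
$$

Consider fixing one bit of $b_{\ell,i}$ to its value in $w_{(\nu^*,i)}$. The gain is the probability that the bit was wrong, times the expected effect of correcting it. The tests contribute at least
$$
2\,\mathbb P(\nu^*\text{ active})\,q_i\,iW_\ell(g_i-2B^{-2})-O(q_i/p) \tag{13}
$$
to that effect. The hints contribute at least $-O(p)\,\mathbb P(b_{\ell,i}\text{ is read})$.

Sum the gains over all bits of the level-$\ell$ registers with $g_i\ge1/4$. The probabilities of being read sum to $O(1)$, and the error probabilities within register $i$ sum to at least $1-g_i$. Therefore
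$$
\sum_{i\ge1:\ g_i\ge1/4}q_i\,i(1-g_i)=O(p^2/W_\ell). \tag{14}
$$

Fixing the digit $i_\ell$ to $i$ gives expected value $W_\ell(F_i+o(1))$, plus a constant independent of $i$. Indeed, relative to $W_\ell$, the interference is $O(1/B)$, the deeper tests are $O(p^{-4})$, and the hints and the inactive event contribute $o(1)$.

Let $i^*=i_\ell^*$ be a most likely digit. Since $q_{i^*}\ge1/B$, stationarity gives $F_i\le F_{i^*}+o(1)$ for all $i$. If $i^*\ge1$, comparison with $F_0$ gives $g_{i^*}\ge1/4$. Then (14) and $W_\ell\ge p^4B$ give $i^*(1-g_{i^*})=o(1)$. In all cases,
$$
F_{i^*}=i^*-o(1),\qquad F_i\le i^*+o(1)\quad\text{for all }i. \tag{15}
$$

By stationarity, the digits with $F_i<i^*-1/3$ have total probability $O(1/W_\ell)$. Any other digit $i\ne i^*$ has $|F_i-i^*|\le1/3$. This forces $i\ge1$, $g_i\ge1/3$, and $2i(1-g_i)=i-F_i\ge2/3$. By (14), these digits have total probability $O(p^2/W_\ell)$. Thus (12) extends to level $\ell$.

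Continue until a leaf is reached or the next starred digit is zero. Let $\nu$ be the last node reached. Unless $\nu$ is the root, its register holds its password with probability $1-o(1)$.

**Step 2: the path ends at $\nu_M$.** Suppose that $\nu^+$ exists, at level $\ell$. Its parent lies on the starred path, and its last digit is $i=i_\ell^*+1$. Consider correcting bit $s$ of its register.

With probability $1-O(1/(pB))$, every digit determined in Step 1 has its starred value. On this event, the only hint involving that bit is hint $s$ of $\nu$. Indeed, each proper ancestor points to its own first child's register, which differs from $b_{\nu^+}$. The hints therefore contribute $2-o(1)$ to the expected effect of the correction.

By (13) and $q_i\le p^3/W_\ell$, the tests contribute at least $-O(p^3/B)-o(1)$. So the expected effect is at least one, and stationarity forces the bit's error probability to be at most $B^{-2}$. This holds for every $s$. Hence $g_i\ge1-p/B^2$ and $F_i=i_\ell^*+1-o(1)$, contradicting (15). ∎

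### A.9 Proof of Thm. 3.2

**Parameters.** Choose $t\ge3$ so that
$$
\frac{5t-5}{3t+4}>\frac53-\zeta,\qquad\frac1{3t+4}<\zeta.
$$
Let $B$ be the largest power of two with $B^{3t+4}\le X$, and set $\kappa=B^2\epsilon$. For large $c_0$, Lem. 5.2 gives an environment with at most $X$ latent states and $A,H\le X^\zeta$. We may also assume that the absolute coefficients in $\kappa f$, after expanding (6), sum to at most $1/8$.

Under (8), the hints have absolute value at most $u=2p(D+1)$. Put
$$
m=\lfloor1/(192\kappa^2u^2)\rfloor,\qquad N=\lfloor m(M-1)/2\rfloor.
$$
Then $N=\Theta(B^{D-4}/(p^2\epsilon^2))\ge X^{5/3-\zeta}/\epsilon^2$, and $N\le B^{O(1)}$.

Draw the environment at random and fix a learner using $N$ episodes. The learner receives no information until an episode ends, so each episode is a query specified by an action sequence. Append query $N+1$, which selects $\nu_M$ and writes in its register the most likely bits under the output policy.

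Write $w_j=w_{\nu_j}$. Say that $w_j$ is *captured* once the register contents read so far, together with all the other passwords, capture it. Let $T_j$ be the index of the first query at which one of $w_j,\dots,w_M$ is captured. This is determined before that query is answered, and $T_j=\infty$ if it never happens. We have $T_1\le\dots\le T_M$. By Lem. 5.4, success and (8) imply $T_M\le N+1$.

We claim that, uniformly in $1\le j<M$,
$$
\mathbb P(\mathcal E_j)\le\tfrac18+o(1),\qquad\mathcal E_j=\{T_{j+1}\le\min(N+1,\,T_j+m)\}. \tag{16}
$$
To prove this, stop the experiment just before answering query $\min(T_{j+1},T_j+m,N+1)$. Accept if $\mathcal E_j$ occurred.

**Switching off the hints.** Remove all hint terms from query $T_j$ onwards. This changes at most $m$ answers. Fix an environment satisfying (8). Each changed mean moves by at most $\kappa u$ within $[1/4,3/4]$, so the two transcript laws have KL divergence at most $6m\kappa^2u^2$. By Pinsker's inequality and Lem. 5.3, the acceptance probability changes by at most $1/8+o(1)$.

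**Replacing stored vectors.** In the modified experiment, replace the following stored vectors of deep nodes by independent uniform unit vectors, one at a time:
$$
v^0(w_{j'})\quad(j'>j),\qquad v^s(w_{j'})\quad(s\ge1,\ j'\ge j).
$$
Consider one replacement, of $v^s(w_{j'})$. Condition on the passwords, the matrices $S_\ell(i)$, the other keys, and the earlier replacements. Set the stored copy under consideration to a fixed vector $z$.

The experiment is now a procedure of the form (5) for the key $v^s$. A query is specified by its digits, the registers it reads, and whether hints are on. Hence $\log|\mathcal Q|=O(p)$. The procedure avoids $w_{j'}$, because key $0$ is used only before $T_{j+1}$, and the other keys only before $T_j$.

A level-$\ell$ sum in (6) has at most $B^\ell/d$ terms. We may therefore take
$$
\alpha=\kappa\sum_{\ell>\ell_0}2BW_\ell\frac{B^\ell}{d}\le p^{O(1)}\frac{\kappa B^{D+2}}{d}.
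$$
Since $d^5=B^{3D+5}$,
$$
N\alpha^2\le p^{O(1)}\frac{B^{3D+4}}{d^2}=p^{O(1)}\frac{d^3}{B}.
$$

Before the replacement, the acceptance probability is the average over uniform $z$ of this procedure's acceptance probability given $v^s(w_{j'})=z$. After the replacement, it is the same average without conditioning. Since $B^{k/2}=d^6$, Lem. 5.1 bounds the difference by $p^{O(1)}d^{-5/2}$. There are at most $(p+1)M=O(pd^{5/3})$ replacements, so their total effect is $o(1)$.

**The remaining experiment.** Absorb the signs of the replaced vectors into those vectors. They remain uniform and independent of the passwords. Until the experiment stops, every shallow test of a node after $\nu_j$ fails. The shallow hints of $\nu_j$ and of later nodes are zero or switched off.

If a relation capturing $w_j$ uses a later password, it also captures that later password. So, before $T_{j+1}$, the switching time can be computed from the queries and $w_1,\dots,w_j$ alone.

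The experiment therefore agrees, up to its stopping query, with one whose queries are independent of $w_{j+1},\dots,w_M$. In that experiment, the probability of capturing any of these passwords is at most
$$
Mk\big((N+1)(2D+1)+M+1\big)^{2k}2^{-n}.
$$
This is $o(1)$ when $C_1$ is large in terms of $t$ and $c$. This proves (16).

**Counting the gaps.** If $T_M\le N+1$, the gaps $T_{j+1}-T_j$ sum to at most $N\le m(M-1)/2$. At least half of the events $\mathcal E_j$ must then occur. By (16) and Markov's inequality, this has probability at most $1/4+o(1)$. Together with Lem. 5.3, the learner's average success probability is less than $1/2$. It is therefore less than $1/2$ on some member of the family. ∎
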